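\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\xx}{{\bf x}}
\newcommand{\XX}{{\bf X}}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\title{Guiding-centre limit of a weakly collisional Vlasov--Poisson system across magnetic steps and reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the strong-field limit of a two-dimensional Vlasov--Poisson plasma controlled by a magnetic field that is constant and nonzero on each of finitely many parallel strips. The model includes angular scattering whose frequency tends to zero, more slowly than the inverse field strength. For bounded data of finite energy, and on any finite interval of drift time, weak solutions converge along subsequences to a solution of a kinetic guiding-centre equation, closed by nonlocal interface laws. Where the field jumps without changing sign, particles keep their magnetic moment and can cross only below an explicit energy threshold. Where it reverses, the plasma arriving from the two sides is mixed in fixed proportions and released at another point with the same potential. For a fixed datum with sufficient velocity decay, and solutions obeying the natural energy inequalities, the convergence is strong and the dissipation has an explicit limit that does not involve the scattering frequency. In the limit system, a strip flanked by fields of the same sign that are $\Lambda$ times stronger loses a mass $O(1/\Lambda)$, uniformly in the time horizon. We also show that the convergence theorem fails without scattering.
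\end{abstract}

\noindent\textbf{MSC} 35Q83; 35B25; 35Q49; 35Q93; 82D10

\section{Introduction}\label{sec:intro}

A strong magnetic field makes charged particles turn on small circles, whose centres drift slowly. Plasma confinement over long times is therefore governed by the motion of these guiding centres. For the two-dimensional Vlasov--Poisson system in a uniform field, the limiting density solves the Euler equation in vorticity form. This was established by Golse and Saint-Raymond \cite{GSR,SR}, under weaker assumptions by Miot \cite{Miot}, and in another scaling by Brenier \cite{Brenier}. Smooth nonvanishing fields have been treated formally \cite{DF}, with a prescribed electric field \cite{FR}, and with Fokker--Planck collisions \cite{BV}. In all these works the magnetic field is almost constant on each Larmor circle.

The fields used in some recent work on kinetic plasma control are quite different. Albi, Dimarco, Ferrarese and Pareschi \cite{ADFP,ADFP0} divide the domain into cells and assign one coefficient, of either sign, to each cell. In the experiments of \cite{ADFP} the cells are strips parallel to two reflecting walls, and the transition between neighbouring cells has width $10^{-10}$. The field thus jumps on a scale far below the Larmor radius.

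What does such a control do to the plasma when it is strong and acts for a long time? The drift equation alone does not say. The normal component of the drift is discontinuous at a cell boundary. Where the field changes sign, the drift can even point into the boundary from both sides.

We study this question for the system
\begin{equation}\label{eq:VP}
\begin{split}
&\eps\partial_t f+v\cdot\nabla_\xx f+\Big(E+\frac{b(y)}{\eps}v^\perp\Big)\cdot\nabla_v f=\lambda\,\cR^2f,\\
&-\Delta\phi=\rho-\bar\rho,\qquad E=-\nabla\phi,\qquad \rho=\int_{\RR^2}f\,dv .
\end{split}
\end{equation}
Here $\xx=(x,y)$, $v^\perp=(v_y,-v_x)$, and $\bar\rho$ is the mean of $\rho$. The magnetic field is $b/\eps$, where $b$ is piecewise constant and nowhere zero. Time is measured in units of the drift time $1/\eps$. The operator $\cR=v_x\partial_{v_y}-v_y\partial_{v_x}$ generates rotations of the velocity, so the right-hand side describes elastic scattering at frequency $\lambda$. For $\lambda=0$ this is the model of \cite{ADFP} with sharp cells. We assume
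\begin{equation}\label{eq:regime}
\eps\to0,\qquad\lambda\to0,\qquad \eps/\lambda\to0 .
\end{equation}
The scattering plays the role of a vanishing viscosity: it is absent from the limit, but our convergence theorem is false without it.

Our aim is to derive a closed limit system for large data and for every sign pattern of $b$. A particle that drifts onto a cell boundary runs along it on a snake orbit and leaves it elsewhere, instantaneously on the drift time scale. At a \emph{step}, where $b$ keeps its sign, the particle crosses only if the potential along the boundary can account for the change in its gyration energy. At a \emph{reversal}, particles of all energies cross, and the two incoming streams are mixed irreversibly. We prove convergence along subsequences (Theorem~\ref{thm:limit}). For a fixed decaying datum we prove strong convergence and compute the limiting dissipation (Theorem~\ref{thm:strong}). To our knowledge, this is the first guiding-centre limit for a self-consistent kinetic equation with a discontinuous magnetic field.

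The underlying single-particle mechanics is classical. The flux enclosed by an orbit is known to be an adiabatic invariant at neutral sheets \cite{Sonnerup} and at field discontinuities \cite{Pesses,WNB}; see \cite{RP,Montambaux} for snake and skipping orbits in electron gases. Probabilities of separatrix crossing are studied in \cite{Neishtadt}, and the idea of selecting them by a small noise appears in \cite{Wolansky,BrinFreidlin}. These works concern prescribed fields. Here the electric field is generated by the plasma and is only bounded in $H^1$, so we do not follow trajectories. We take weak limits instead, in the spirit of \cite{GSR,FS}, at three nested scales: $1$, $\eps$ and $\eps\lambda$.

Section~\ref{sec:setting} describes the limit system and states the two theorems. Section~\ref{sec:derivation} derives the system, and Section~\ref{sec:strong} proves strong convergence. Section~\ref{sec:confinement} draws consequences for confinement, and Section~\ref{sec:conclusions} lists what remains open. Two appendices contain a one-dimensional transport lemma and the construction of weak solutions.

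\section{Problem setting}\label{sec:setting}

Let $\Omega=\TT_x\times\TT_y$ be a flat torus, divided by lines $\Gamma_k=\{y=y_k\}$ into $N_g\ge2$ cells $C_k=\TT_x\times(y_{k-1},y_k)$, indexed cyclically. On $C_k$ we set $b=b_k\neq0$, with different values on neighbouring cells. When one line is under discussion, $b_+$ and $b_-$ denote the values above and below it. The line is a \emph{step} if $b_+b_->0$ and a \emph{reversal} if $b_+b_-<0$.

This setting contains the channel $\TT_x\times(0,\ell)$ with specular walls and a homogeneous Neumann condition for $\phi$. It suffices to extend $f$ and $b$, with period $2\ell$ in $y$, by
\begin{equation}\label{eq:mirror}
f(t,x,-y,v_x,-v_y)=f(t,x,y,v_x,v_y),\qquad b(-y)=-b(y).
\end{equation}
The walls then become reversals.

We write $v=r(\cos\vartheta,\sin\vartheta)$ and $e=r^2/2$, so that $dv=de\,d\vartheta$. The mean over $\vartheta$ at fixed $\xx$ is denoted by $\langle\cdot\rangle$, and the norm of $L^2(\Omega\times\RR^2)$ by $\|\cdot\|$. Functions of $e$ are also regarded as functions of $v$. Potentials have mean zero. Set
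\[
\cL=\eps\partial_t+v\cdot\nabla_\xx+E^\eps\cdot\nabla_v-\eps^{-1}b\,\cR .
\]
A \emph{weak solution} of \eqref{eq:VP} is a weak-$*$ continuous map $f^\eps:[0,T]\to L^\infty$, with Poisson field $E^\eps$, such that
\begin{equation}\label{eq:weak}
\Big[\int f^\eps\psi\,d\xx\,dv\Big]_0^t=\frac1\eps\int_0^t\!\!\int\big(f^\eps\,\cL\psi-\lambda\,\cR f^\eps\,\cR\psi\big)
\end{equation}
for every $t\le T$ and every Lipschitz $\psi$ with bounded support. We assume that, for some $K$ independent of $\eps$,
\begin{equation}\label{eq:bounds}
0\le f^\eps\le K,\qquad \int(1+|v|^2)f^\eps(t)\,d\xx\,dv\le K,\qquad
\cD^\eps(t):=\frac{2\lambda}{\eps}\int_0^t\|\cR f^\eps\|^2\le K .
\end{equation}
Every bounded $f_0\ge0$ of finite mass and energy has such solutions, with $K$ independent of $T$ and $b$ (Appendix~\ref{app:existence}). Those solutions also satisfy
\begin{equation}\label{eq:ineq}
\|f^\eps(t)\|^2+\cD^\eps(t)\le\|f_0\|^2,\qquad \cE[f^\eps(t)]\le\cE[f_0],
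\end{equation}
where $\cE[f]=\int ef\,d\xx\,dv+\frac12\int|E|^2d\xx$.

We now describe the \emph{limit system}. Its unknown $F(t,\xx,e)$ is weak-$*$ continuous in time and obeys the first two bounds in \eqref{eq:bounds}. In each cell,
\begin{equation}\label{eq:drift}
\partial_tF+\frac{E^\perp}{b_k}\cdot\nabla_\xx F=0,
\end{equation}
where $E=-\nabla\phi$ is the Poisson field on $\Omega$ of $\rho=2\pi\int F\,de$. On a given line, let $\varphi(t,x)$ be the restriction of $\phi$ and put $\varphi'=\partial_x\varphi$. The bounds give $\rho\in L^\infty_tL^2_\xx$, hence $\varphi\in L^\infty_tH^1_x$. The normal drift on the two sides is $\varphi'/b_\pm$.

Equation \eqref{eq:drift} is understood together with bounded traces $F_\pm(t,x,e)$, taken from above and from below each line. Precisely, for every $t\le T$ and every $\chi\in C_c^\infty([0,T]\times\overline{C_k}\times(0,\infty))$,
\begin{equation}\label{eq:green}
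\begin{split}
\Big[\int_0^\infty\!\!\int_{C_k}F\chi\Big]_0^t
={}&\int_0^t\!\!\int_0^\infty\!\!\int_{C_k}F\Big(\partial_t\chi+\frac{E^\perp}{b_k}\cdot\nabla_\xx\chi\Big)\\
&+\frac1{b_k}\int_0^t\!\!\int_0^\infty\Big(\int_{\Gamma_{k-1}}F_+\chi\varphi'\,dx-\int_{\Gamma_k}F_-\chi\varphi'\,dx\Big).
\end{split}
\end{equation}
The traces are coupled by the following laws. An \emph{arc} of an open set $O\subsetneq\TT_x$ is a connected component $(x_1,x_2)$ of $O$. The whole circle has no arcs.

\medskip\noindent\textbf{Law at a step.} For almost every $t$, $\mu>0$ and $c\in\RR$, consider the set where $c-\varphi(t,x)$ lies strictly between $|b_-|\mu$ and $|b_+|\mu$. At each end $x_i$ of an arc of this set, $c-\varphi(t,x_i)=|b_{s_i}|\mu$ for one sign $s_i$. We require
\begin{equation}\label{eq:S}
F_{s_1}\big(t,x_1,|b_{s_1}|\mu\big)=F_{s_2}\big(t,x_2,|b_{s_2}|\mu\big).
\end{equation}
Thus the magnetic moment $\mu=e/|b|$ and the total energy $c=e+\varphi$ are conserved. The particle returns to its cell if $s_1=s_2$ and crosses otherwise.

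\medskip\noindent\textbf{Law at a reversal.} Put
\[
\bar F=\frac{|b_-|F_++|b_+|F_-}{|b_+|+|b_-|}.
\]
For almost every $(t,e,c)$ and every arc $(x_1,x_2)$ of $\{x:\ c-\varphi(t,x)>e\}$, we require
\begin{equation}\label{eq:R1}
\bar F(t,x_1,e)=\bar F(t,x_2,e).
\end{equation}
We also require
\begin{equation}\label{eq:R2}
F_+=F_-\quad\text{a.e. on }\{b_+\varphi'>0\}.
\end{equation}
The drift points into the line from both sides where $b_+\varphi'<0$, and away from it where $b_+\varphi'>0$. Hence both outgoing traces equal the weighted mean of the two incoming traces at the other end of the arc.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:regime}, let $T>0$, and let $f^\eps$ be weak solutions satisfying \eqref{eq:bounds}. Along a subsequence, $\langle f^\eps\rangle\to F$ in $C([0,T];L^\infty\text{-weak-}*)$ and $E^\eps\to E$ in $C([0,T];L^2(\Omega))$, where $F$ solves the limit system \eqref{eq:green}--\eqref{eq:R2}.
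\end{theorem}

For a solution of the limit system, define
\begin{equation}\label{eq:D}
\cD(t)=2\pi\sum_{\rm reversals}\int_0^t\!\!\int_0^\infty\!\!\int_{\{b_+\varphi'<0\}}\frac{|\varphi'|\,(F_+-F_-)^2}{|b_+|+|b_-|}\,dx\,de\,ds .
\end{equation}

\begin{theorem}\label{thm:strong}
Assume in addition that $f^\eps(0)=f_0$ is independent of $\eps$, that $f_0\le C(1+|v|)^{-5}$, and that \eqref{eq:ineq} holds. Then the subsequence can be chosen so that, for every $t\in(0,T]$,
\[
\int(1+|v|^2)\,|f^\eps(t)-F(t)|\,d\xx\,dv\to0,\qquad
\cD^\eps(t)\to\|f_0-\langle f_0\rangle\|^2+\cD(t).
\]
Moreover, $F(0)=\langle f_0\rangle$ and $\cE[F(t)]=\cE[f_0]$.
\end{theorem}

In particular, the tracking and dispersion terms used in \cite{ADFP}, which are built from moments of order at most two, converge at every positive time. Since Theorem~\ref{thm:limit} requires no preparation of the data, it also applies interval by interval to coefficients that are piecewise constant in the drift time.

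\section{Derivation of the limit system}\label{sec:derivation}

This section proves Theorem~\ref{thm:limit}. We pass to subsequences without relabelling. Constants may depend on $K$, $T$, $\Omega$, $b$ and the test functions.

\subsection{Uniform bounds and compactness}

Let $J^\eps=\int vf^\eps dv$. Splitting the velocity integrals at an optimal radius gives
\[
\rho^\eps\le CK^{1/2}\Big(\int|v|^2f^\eps dv\Big)^{1/2},\qquad
|J^\eps|\le CK^{1/4}\Big(\int|v|^2f^\eps dv\Big)^{3/4}.
\]
Radial velocity cutoffs in \eqref{eq:weak} yield $\eps\partial_t\rho^\eps+\nabla\cdot J^\eps=0$, so that $\eps\partial_tE^\eps=-\nabla\Delta^{-1}\nabla\cdot J^\eps$. Elliptic regularity then gives, uniformly in time,
\begin{equation}\label{eq:Ebounds}
\|\rho^\eps\|_{L^2}+\|E^\eps\|_{H^1}+\|\eps\partial_tE^\eps\|_{L^{4/3}}\le C .
\end{equation}
By the Poincar\'e inequality on circles, $\int_0^T\|f^\eps-\langle f^\eps\rangle\|^2\le K\eps/\lambda$. Since $f^\eps$ is bounded,
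\begin{equation}\label{eq:iso}
f^\eps-\langle f^\eps\rangle\to0\quad\text{in }L^4((0,T)\times\Omega\times\RR^2).
\end{equation}

Let $\tilde E$ be the mollification of $E^\eps$ in $\xx$ at scale $\eps^2$. It is a gradient, it obeys the field bounds in \eqref{eq:Ebounds}, and it is Lipschitz in $(t,\xx)$ for fixed $\eps$. We have $\|E^\eps-\tilde E\|_{L^2}\le C\eps^2$ and, because $H^1\subset L^8$, also $|\tilde E|\le C\eps^{-1/2}$. In the cell $C_k$, define the guiding centre and the velocity relative to the drift by
\[
\XX=\xx+\eps v^\perp/b_k,\qquad w=v-\eps\tilde E^\perp/b_k .
\]
Then $|w-v|\le C\eps^{1/2}$. Using $(v^\perp)^\perp=-v$, we find
\begin{equation}\label{eq:LXw}
\cL\XX=\frac{\eps}{b_k}(E^\eps)^\perp,\qquad
\cL w=\frac{b_k}{\eps}w^\perp+(E^\eps-\tilde E)-\frac\eps{b_k}\big(\eps\partial_t\tilde E+v\cdot\nabla\tilde E\big)^\perp .
\end{equation}

\begin{lemma}\label{lem:bulk}
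Let $\chi\in C_c^\infty([0,T]\times\Omega\times(0,\infty))$ and set $\Psi=\chi(t,\XX,|w|^2/2)$ for $\xx\in C_k$. For small $\eps$, $\Psi$ is supported in a fixed annulus $1/R\le|v|\le R$. Both $\Psi-\chi(t,\xx,e)$ and $\cR\Psi$ are uniformly $O(\eps^{1/2})$, and
\[
\eps^{-1}\cL\Psi=\partial_t\chi+\frac{(E^\eps)^\perp}{b_k}\cdot\nabla_\xx\chi+N^\eps+O(\eps^{1/2})\quad\text{in }L^\infty_tL^{4/3}_{\xx,v}.
\]
Here $\chi$ is evaluated at $(t,\xx,e)$, $N^\eps$ is bounded in $L^\infty_tL^{4/3}_{\xx,v}$, and $\langle N^\eps\rangle=0$.
\end{lemma}

\begin{proof}
For bounded $v$, the quantities $\XX-\xx$ and $\cR\XX$ are $O(\eps)$, while $w-v$ and $\cR(|w|^2/2)=-(w-v)\cdot v^\perp$ are $O(\eps^{1/2})$. This gives the first assertions. The expansion follows from the chain rule, \eqref{eq:LXw} and \eqref{eq:Ebounds}, with
\[
N^\eps=-b_k^{-1}\,\partial_e\chi\;v\cdot\big(\eps\partial_t\tilde E+v\cdot\nabla\tilde E\big)^\perp .
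\]
Finally, $\langle v\rangle=0$ and $\langle v\cdot(v\cdot\nabla\tilde E)^\perp\rangle=e\,\nabla\cdot\tilde E^\perp=0$.
\end{proof}

We shall repeatedly use the following consequence of \eqref{eq:bounds}:
\begin{equation}\label{eq:coll}
\|\cR\psi\|_{L^2_{t,\xx,v}}=O(\eps^{1/2})\quad\Longrightarrow\quad\frac\lambda\eps\int_0^T\!\!\int|\cR f^\eps\,\cR\psi|=O(\lambda^{1/2}).
\end{equation}
Take $\chi\in C_c^\infty(C_k\times(0,\infty))$ and $\psi=\Psi$ in \eqref{eq:weak}. Lemma~\ref{lem:bulk} and \eqref{eq:coll} show that $\int\langle f^\eps\rangle\chi$ varies by at most $C|t_2-t_1|+o(1)$ between any two times $t_1,t_2$. By the Arzel\`a--Ascoli argument, $\langle f^\eps\rangle\to F$ in $C([0,T];L^\infty\text{-weak-}*)$.

The moment bound and \eqref{eq:Ebounds} give $\rho^\eps\to2\pi\int F\,de$ in $C([0,T];L^2\text{-weak})$, and hence $E^\eps\to E$ in $C([0,T];L^2)$. For $u\in H^1(\Omega)$ we have
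\[
\|u(\cdot,y)\|_{L^2_x}^2\le C\|u\|_{L^2}\|u\|_{H^1},\qquad\|u(\cdot,y)-u(\cdot,y')\|_{L^2_x}\le|y-y'|^{1/2}\|u\|_{H^1}.
\]
It follows that, for every $M$,
\begin{equation}\label{eq:traceE}
\sup_{t\le T}\ \sup_{|y-y_k|\le M\eps}\|E^\eps(t,\cdot,y)-E(t,\cdot,y_k)\|_{L^2_x}\to0 .
\end{equation}
This strong convergence lets us pass to the limit in all products with $E^\eps$ below.

\subsection{The Larmor layer and the traces}\label{sec:layer}

Fix a line and translate it to $y=0$. Near it we use the canonical momentum
\[
q=b(y)\,y/\eps-v_x ,
\]
which is Lipschitz across the line. It satisfies
\begin{equation}\label{eq:Lq}
\cL q=-E_x^\eps,\qquad\cL e=E^\eps\cdot v,\qquad\cL\vartheta=-\frac b\eps+O\Big(\frac{|E^\eps|}r\Big),\qquad\cR q=v_y .
\end{equation}
On the side $\pm y>0$ we take $(t,x,e,q,\vartheta)$ as coordinates. Then $dy\,dv=\eps|b_\pm|^{-1}dq\,de\,d\vartheta$, and $\vartheta$ ranges over the connected set
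\[
A_\pm(e,q)=\{\vartheta:\ \pm(q+r\cos\vartheta)/b_\pm>0\}.
\]
Let $g^\eps_\pm$ be $f^\eps$ in these coordinates, and let $g_\pm$ be its weak-$*$ limit on bounded sets.

Let $\psi$ be independent of $\eps$ in these coordinates, of class $C^1$ on each side, continuous across the line, and compactly supported in $\{0<t<T,\ e>0\}$. In the original variables its support has measure $O(\eps)$. Thus \eqref{eq:weak} and \eqref{eq:coll} give
\begin{equation}\label{eq:layer}
\sum_\pm\frac1{|b_\pm|}\int g^\eps_\pm\,\cL\psi=O(\lambda^{1/2}).
\end{equation}
Multiplying by $\eps$ and using \eqref{eq:Lq}, we obtain $\sum_\pm\sgn(b_\pm)\int g_\pm\partial_\vartheta\psi=0$. Test functions supported on one side show that $g_\pm=G_\pm(t,x,e,q)$. Next take $\psi=\zeta(t,x,e,q)\,v_y$. Since
\begin{equation}\label{eq:chord}
\sgn(b_\pm)\int_{A_\pm}v_x\,d\vartheta=\pm2\sqrt{(r^2-q^2)_+}\,,
\end{equation}
we find that $G_+=G_-$ where $|q|<r$.

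For $\psi=\zeta(t,x,e,q)$ the singular term in \eqref{eq:layer} is absent. Recall that $E_x=-\varphi'$ on the line, and note that $v_y$ has integral zero over $A_\pm$. The limit of \eqref{eq:layer} is therefore
\begin{equation}\label{eq:averaged}
\sum_\pm\frac1{|b_\pm|}\int G_\pm\int_{A_\pm}\big(v_x(\zeta_x-\varphi'\zeta_e)+\varphi'\zeta_q\big)\,d\vartheta\;dq\,de\,dx\,dt=0 .
\end{equation}
Call $(e,q)$ \emph{free} on the side $\pm$ if $\pm\sgn(b_\pm)q>r$. Then $A_\pm$ is the whole circle, and the orbit does not meet the line. A function $\zeta$ supported in the free region may be used on that side alone, which gives $\partial_q(\varphi'G_\pm)=0$ there. Hence there are functions $F_\pm(t,x,e)$, with values in $[0,K]$, such that
\begin{equation}\label{eq:free}
\varphi'G_\pm=\varphi'F_\pm\quad\text{in the free region.}
\end{equation}

We claim that these are the traces in \eqref{eq:green}. Extend $\chi$ smoothly, and let $\Psi$ and $R$ be as in Lemma~\ref{lem:bulk}. Let $d$ be the signed distance from $\XX$ to $\partial C_k$, positive inside. Put $\kappa=\kappa_0(d/\eps)$, where $\kappa_0$ is smooth, vanishes on $(-\infty,M]$ and equals $1$ on $[M+1,\infty)$, with $M>R/|b_k|$. Then $\psi=\kappa\Psi$, extended by zero outside $C_k$, is admissible in \eqref{eq:weak}.

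On the support of $\Psi$, the functions $\kappa-1$ and $\cR\kappa$ are bounded and vanish outside a set of measure $O(\eps)$. The scattering term therefore tends to zero by \eqref{eq:coll}. Moreover, by \eqref{eq:iso} and H\"older's inequality,
\[
\int f^\eps\kappa N^\eps=\int(f^\eps-\langle f^\eps\rangle)N^\eps+\int f^\eps(\kappa-1)N^\eps\to0 .
\]
Thus the left side of \eqref{eq:weak} and the term containing $\kappa\,\cL\Psi$ converge to $2\pi$ times the two volume terms of \eqref{eq:green}.

Near a line having $C_k$ on its side $\pm$, we have $d/\eps=\pm q/b_k$, and $\Psi\kappa_0'$ is supported in the free region. By \eqref{eq:Lq} and \eqref{eq:free}, this line contributes
\[
\frac1\eps\int f^\eps\Psi\,\cL\kappa
=\mp\frac1{b_k}\int g_\pm^\eps\Psi E^\eps_x\,\kappa_0'\Big(\!\pm\frac q{b_k}\Big)\frac{dq}{|b_k|}\,de\,d\vartheta\,dx\,dt
\ \longrightarrow\ \pm\frac{2\pi}{b_k}\int F_\pm\chi\varphi' .
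\]
This proves \eqref{eq:green}.

\subsection{From the layer equation to the interface laws}

The reflection $(x,v_x)\mapsto(-x,-v_x)$ changes the sign of $b$, and the rotation $(\xx,v)\mapsto(-\xx,-v)$ exchanges the two sides. Both preserve the form of the laws. We may therefore assume $0<b_-<b_+$ at a step and $b_-<0<b_+$ at a reversal. Define
\[
a^\pm(e,q)=\frac1{2\pi}\big|\{v:\ |v|^2<2e,\ \pm(q+v_x)/b_\pm>0\}\big|,\qquad
\mu(e,q)=\frac{a^+}{|b_+|}+\frac{a^-}{|b_-|}.
\]
These functions are $C^1$ for $e>0$, with $2\pi a_e^\pm=|A_\pm|$ and $2\pi a_q^\pm=\int_{A_\pm}v_x\,d\vartheta$.

At a step, $a^++a^-=e$. The functions $G_+$ and $G_-$ agree where both are defined, and we let $G$ be their common extension. At a reversal, $a^+=a^-$. There we set $1/b_0=1/|b_+|+1/|b_-|$ and $G=b_0\sum_\pm G_\pm/|b_\pm|$. In both cases \eqref{eq:averaged} becomes
\[
\int G\big(\mu_q(\zeta_x-\varphi'\zeta_e)+\varphi'\mu_e\zeta_q\big)\,dq\,de\,dx\,dt=0 .
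\]
We have $\mu_e>0$ where $\mu>0$, and $(e,q)\mapsto(\mu,q)$ is a $C^1$ diffeomorphism from $\{\mu>0\}$ onto $(0,\infty)\times\RR$. Write its inverse as $e=h(\mu,q)$, so that $h_q=-\mu_q/\mu_e$. In the new variables,
\begin{equation}\label{eq:ham}
\int G\,(-h_q\zeta_x+\varphi'\zeta_q)\,dq\,d\mu\,dx\,dt=0\qquad\text{for all }\zeta\in C_c^1 .
\end{equation}
By \eqref{eq:chord}, the function $h(\mu,\cdot)$ has the following shape.
\begin{itemize}
\item At a step, $h=b_-\mu$ for $q\le-\sqrt{2b_-\mu}$ and $h=b_+\mu$ for $q\ge\sqrt{2b_+\mu}$. In between, $h_q>0$.
\item At a reversal, $h=b_0\mu$ for $q\ge\sqrt{2b_0\mu}$. For smaller $q$ we have $h_q<0$, and $h>q^2/2$ when $q<0$.
\end{itemize}
The half-lines on which $h$ is constant are the free regions.

In \eqref{eq:ham}, take $\zeta=\xi(t,\mu)Z(x,h)\,\omega(q)$. Here all three factors are $C^1$ with compact support, and $\omega=1$ on a sufficiently large interval. Then
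\[
-h_q\zeta_x+\varphi'\zeta_q=\xi\big(-h_q(Z_x-\varphi'Z_e)+\varphi'Z\omega'\big).
\]
In the first term we change variables from $q$ to $e=h$. The second is supported in the free regions, where \eqref{eq:free} applies. Using a countable dense family of functions $Z$, we obtain for almost every $(t,\mu)$ and all $Z$
\begin{equation}\label{eq:band}
\int_{\TT_x}\!\int_{e_0}^{e_1}G\,(Z_x-\varphi'Z_e)\,de\,dx=\int_{\TT_x}\varphi'\big(g_0Z(x,e_0)-g_1Z(x,e_1)\big)\,dx .
\end{equation}
At a step, $(e_0,e_1)=(b_-\mu,b_+\mu)$, $g_0=F_-(t,\cdot,e_0)$ and $g_1=F_+(t,\cdot,e_1)$. At a reversal, $(e_0,e_1)=(b_0\mu,\infty)$, $g_0=\bar F(t,\cdot,e_0)$ and $g_1=0$. Lemma~\ref{lem:arcs}(ii) now gives \eqref{eq:S} and \eqref{eq:R1}.

\subsection{The separatrix sublayer at a reversal}\label{sec:sublayer}

The layer equation does not determine how the outgoing flux at a reversal is shared between the two sides. This is decided near the separatrix $q=r$, where one snake orbit splits into two circles. Keep $b_-<0<b_+$ and set
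\[
p=\frac{q-r}{\lambda},\qquad\text{so that}\qquad
\lambda\,\cL p=-E^\eps_x-\frac{E^\eps\cdot v}{r},\qquad\lambda\,\cR p=v_y .
\]
On each side we use the coordinates $(t,x,e,p,\vartheta)$ with $|\vartheta|<\pi$. Then $dy\,dv=\eps\lambda|b_\pm|^{-1}dp\,de\,d\vartheta$, and the coordinates range over the set
\begin{equation}\label{eq:subdomain}
|b_\pm y|/\eps=\lambda p+r(1+\cos\vartheta)>0 .
\end{equation}
For small $\eps$, this set contains any given compact subset of $\{e>0,\ |\vartheta|<\pi\}$.

Let $U_\pm^\eps$ and $S^\eps_\pm$ denote $f^\eps$ and $\lambda\cR f^\eps$ in these coordinates, extended by zero. Let $U_\pm\in[0,K]$ be the weak-$*$ limit of $U^\eps_\pm$. The contribution of a bounded coordinate region to $\cD^\eps$ is exactly
\begin{equation}\label{eq:subdiss}
\sum_\pm\frac2{|b_\pm|}\int|S_\pm^\eps|^2 .
\end{equation}
On \eqref{eq:subdomain} we have $S^\eps_\pm=v_y\partial_pU^\eps_\pm+\lambda\partial_\vartheta U^\eps_\pm$. Therefore $S^\eps_\pm\rightharpoonup v_y\partial_pU_\pm$ weakly in $L^2$ on bounded sets.

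Consider an admissible test function that is fixed in the new coordinates, with bounded support on which $t$ stays in a compact subset of $(0,T)$ and $e$ stays away from $0$. For such a function \eqref{eq:weak} reads
\[
\sum_\pm\frac1{|b_\pm|}\int\big(U_\pm^\eps\,\lambda\cL\psi-S_\pm^\eps\,\lambda\cR\psi\big)=0 .
\]
Here $\lambda\cL\psi=-(\lambda/\eps)\,b_\pm\partial_\vartheta\psi+O(1+|E^\eps|)$ and $\lambda\cR\psi=O(1)$. Multiplying by $\eps/\lambda\to0$ gives
\begin{equation}\label{eq:subfast}
\int U_+\partial_\vartheta\psi-\int U_-\partial_\vartheta\psi=0 .
\end{equation}
Test functions supported on one side, away from $\vartheta=\pm\pi$, show that $U_\pm$ does not depend on $\vartheta$. Consequently $\partial_pU_\pm\in L^2_{\rm loc}$, and $U_\pm$ is continuous in $p\in\RR$ for almost every $(t,x,e)$.

Next take $\psi=\vartheta\,\zeta(t,x,e,p)$ on both sides, with $\zeta$ compactly supported in $\{p<0\}$. By \eqref{eq:subdomain}, $\vartheta$ stays away from $\pm\pi$ on its support for each fixed $\eps$. So $\psi$ is Lipschitz, also across the line. Then \eqref{eq:subfast} gives $U_+=U_-$ for $p<0$. By continuity,
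\begin{equation}\label{eq:glue}
U_+|_{p=0}=U_-|_{p=0}=:U_0(t,x,e).
\end{equation}

It remains to match $U_\pm$ with $F_\pm$. On one side only, take $\psi=\xi(t,x,e)\Phi(p)\,\omega(q)$, where:
\begin{itemize}
\item $\xi$ is smooth and compactly supported in $\{0<t<T,\ e>0\}$;
\item $\Phi'\in C_c^\infty(0,\infty)$ and $\Phi=0$ for $p\le0$;
\item $\omega$ is smooth, equals $1$ for $q\le M$ and vanishes for $q\ge M+1$, with $M>r+1$ on the support of $\xi$.
\end{itemize}
This function vanishes near the line, by \eqref{eq:subdomain}. Since $\langle v\rangle=0$ and $\langle v_y^2\rangle=e$, the terms of \eqref{eq:weak} in which $\Phi$ is differentiated converge to
\[
\frac{2\pi}{|b_\pm|}\int\xi\,\Phi'\,\big(\varphi'U_\pm-e\,\partial_pU_\pm\big)\,dp\,de\,dx\,dt .
\]
We compute the other terms in the coordinates of Section~\ref{sec:layer}. There $\Phi(p)\to\Phi(\infty)\mathbf 1_{q>r}$ boundedly and almost everywhere. By \eqref{eq:coll} and \eqref{eq:free}, their limit is
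\[
\frac{2\pi}{|b_\pm|}\Phi(\infty)\int G_\pm\,\xi\,\varphi'\omega'\,dq\,de\,dx\,dt=-\frac{2\pi}{|b_\pm|}\Phi(\infty)\int\xi\,\varphi'F_\pm\,de\,dx\,dt .
\]
The two limits add up to zero, and $\Phi(\infty)=\int\Phi'$. Hence $e\,\partial_pU_\pm=\varphi'(U_\pm-F_\pm)$ for $p>0$. Together with \eqref{eq:glue}, this yields
\begin{equation}\label{eq:profile}
U_\pm=F_\pm+(U_0-F_\pm)\exp(\varphi'p/e),\qquad p>0 .
\end{equation}
Where $\varphi'>0$, the boundedness of $U_\pm$ forces $F_+=U_0=F_-$. This is \eqref{eq:R2}, and Theorem~\ref{thm:limit} is proved.\qed

\section{Dissipation and strong convergence}\label{sec:strong}

\subsection{Balance laws of the limit system}

We use the DiPerna--Lions renormalization theorem \cite{DL}, in the version with boundary traces given in \cite{Boyer} and \cite[Ch.~VI, \S1]{BF}. It states the following. Let $u\in L^\infty_tH^1_\xx$ be a divergence-free field on a bounded Lipschitz domain. A bounded solution of $\partial_tF+u\cdot\nabla F=0$ is continuous in time with values in $L^1$. It has a boundary trace satisfying Green's formula, which is unique where $u\cdot n\ne0$. For every $\Theta\in C^1(\RR)$, the function $\Theta(F)$ is again a solution, and its trace is $\Theta$ of the trace.

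An area-preserving diffeomorphism maps each cell onto an annulus, so the theorem applies to $F(\cdot,\cdot,e)$ for almost every $e$. Thus \eqref{eq:green} also holds for $\Theta(F)$ and $\Theta(F_\pm)$. In particular, the traces inherit any constant upper or lower bound on $F(\cdot,\cdot,e)$ in the adjacent cell, wherever $\varphi'\neq0$. Summing over the cells, we get for each $t$ and almost every $e$
\begin{equation}\label{eq:balance}
\Big[\int_\Omega\Theta(F)\,d\xx\Big]_0^t=\sum_{\rm lines}\int_0^t\!\!\int_{\TT_x}\varphi'\Big(\frac{\Theta(F_+)}{b_+}-\frac{\Theta(F_-)}{b_-}\Big)\,dx\,ds .
\end{equation}

Since $H^2\subset L^\infty$, we have
\begin{equation}\label{eq:V}
V:=\sup_{t\le T}\,\osc_\Omega\phi(t)\le C_\Omega K .
\end{equation}
An arc in \eqref{eq:S} can join the two sides only if
\begin{equation}\label{eq:threshold}
|b_+-b_-|\,\mu\le\osc\varphi(t,\cdot)\le V .
\end{equation}
So there is a number $e_*$ such that all crossings of steps start and end at energies below $e_*$.

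\begin{proposition}\label{prop:balance}
Let $F$ solve the limit system.
\begin{enumerate}
\item[(i)] For every $t$, $\|F(t)\|^2+\cD(t)=\|F(0)\|^2$.
\item[(ii)] Given $\phi$, the equations \eqref{eq:green}--\eqref{eq:R2} have no other bounded solution with datum $F(0)$.
\item[(iii)] If $F(0)\le C(1+e)^{-5/2}$, then $\cE[F(t)]$ is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Integrate \eqref{eq:balance} over $e<R$, with $R>e_*$. At a step, substitute $e=|b_\pm|\mu$ on the two sides. Up to a sign, its contribution is the integral over $s$ and $\mu$ of
\[
\int_{\TT_x}\varphi'\Big(\Theta(F_+)\mathbf 1_{e<R}\big|_{e=|b_+|\mu}-\Theta(F_-)\mathbf 1_{e<R}\big|_{e=|b_-|\mu}\Big)dx .
\]
By \eqref{eq:S} and the choice of $R$, the quantity $\Theta(F_\pm)\mathbf 1_{e<R}$ takes the same value at the two ends of every arc. The integral vanishes by Lemma~\ref{lem:arcs}(i). For almost every fixed $e>e_*$, the same argument shows that the flux on each side of a step vanishes separately.

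At a reversal, \eqref{eq:R1} and Lemma~\ref{lem:arcs}(i) give $\int\varphi'\Theta(\bar F)\,dx=0$. Subtracting a multiple of this and using \eqref{eq:R2}, we see that the flux in \eqref{eq:balance} equals
\begin{equation}\label{eq:jensen}
-\int_{\{b_+\varphi'<0\}}|\varphi'|\sum_\pm\frac{\Theta(F_\pm)-\Theta(\bar F)}{|b_\pm|}\,dx .
\end{equation}
This is nonpositive for convex $\Theta$. For $\Theta(F)=F^2$ the sum equals $(F_+-F_-)^2/(|b_+|+|b_-|)$, and letting $R\to\infty$ proves (i). For given $\phi$ the equations are linear, and we did not use the sign of $F$. Applying the identity with finite $R$ to a difference of solutions proves (ii).

For (iii), fix $e>e_*$ and a rational $m>C(1+e)^{-5/2}$. Use \eqref{eq:balance} with a convex $\Theta\ge0$ that vanishes exactly on $(-\infty,m]$. This shows that the initial bound persists for almost every $e>e_*$. Hence $F$ and its traces are bounded by $C'(1+e)^{-5/2}$ at all energies.

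By density we may now use $\chi=e+\eta(\xx)$ in \eqref{eq:green}, for any $\eta\in H^1(\Omega)$. The choice $\eta=\frac12(\phi(t_1)+\phi(t_2))$ gives $\cE[F(t_2)]-\cE[F(t_1)]=2\pi\int_{t_1}^{t_2}W_s(\eta)\,ds$, where
\[
W_s(\eta)=\int F\,\frac{E^\perp}{b}\cdot\nabla\eta\,d\xx\,de+\sum_{\rm lines}\int\varphi'\Big(\frac{F_+}{b_+}-\frac{F_-}{b_-}\Big)(e+\eta)\,dx\,de .
\]
We have $W_s(\phi(s))=0$ for almost every $s$. Indeed $E^\perp\cdot\nabla\phi=0$, and $e+\varphi=c$ at both ends of every arc, so the line terms vanish by \eqref{eq:S}, \eqref{eq:R1} and Lemma~\ref{lem:arcs}(i). Therefore $|W_s(\eta)|\le C\|\eta-\phi(s)\|_{H^1}$. Since $\rho$ is weakly continuous in $L^2$, we have $\phi\in C([0,T];H^1)$. The energy increment is thus $o(t_2-t_1)$, uniformly, and the energy is constant.
\end{proof}

Part (ii) shows that \eqref{eq:S}--\eqref{eq:R2} form a complete set of interface conditions.

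\subsection{Proof of Theorem~\ref{thm:strong}}

Fix $t>0$. Theorem~\ref{thm:limit} gives $F(0)=\langle f_0\rangle$. We first bound $\cD^\eps(t)$ from below by its contributions from the sublayers and from an initial layer.

Consider a reversal, normalized as in Section~\ref{sec:sublayer}. By \eqref{eq:subdiss} and weak lower semicontinuity, its sublayer contributes in the limit at least $2\pi\sum_\pm 2|b_\pm|^{-1}\int e\,|\partial_pU_\pm|^2$. Where $\varphi'<0$, the profile \eqref{eq:profile} gives
\[
\sum_\pm\frac{2e}{|b_\pm|}\int_0^\infty|\partial_pU_\pm|^2dp=|\varphi'|\sum_\pm\frac{(U_0-F_\pm)^2}{|b_\pm|}\ge\frac{|\varphi'|\,(F_+-F_-)^2}{|b_+|+|b_-|}.
\]
This is the integrand of \eqref{eq:D}.

For the initial layer, put $\tau=\lambda s/\eps$, where $s$ is the time variable. In $C_k$, let $Q$ be the rotation by the angle $b_ks/\eps^2$, and set $u^\eps(\tau,\xx,v)=f^\eps(s,\xx,Q^{-1}v)$. The contribution of $\{\tau<\tau_0\}$ to $\cD^\eps$ is $2\int_0^{\tau_0}\|\cR u^\eps\|^2d\tau$. Take $\psi=\chi(\tau,\XX,Qw)$ with $\chi\in C_c^\infty([0,\infty)\times C_k\times\RR^2)$. The rotation cancels the term $b_kw^\perp/\eps$ in \eqref{eq:LXw}, so
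\[
\lambda^{-1}\cL\psi=\partial_\tau\chi+O(\eps/\lambda+\eps^{1/2})\ \text{ in }L^\infty_\tau L^{4/3}_{\xx,v},\qquad\cR\psi=\cR\chi+O(\eps^{1/2}),
\]
where $\chi$ is evaluated at $(\tau,\xx,Qv)$. By \eqref{eq:weak}, every weak limit $u$ of $u^\eps$ solves $\partial_\tau u=\cR^2u$ with $u(0)=f_0$. Expanding in Fourier series in $\vartheta$ gives $2\int_0^\infty\|\cR u\|^2d\tau=\|f_0-\langle f_0\rangle\|^2$.

For small $\eps$, the set $\{\tau<\tau_0\}$ and bounded parts of the sublayers with $\delta<s<t$ are pairwise disjoint. Exhausting these regions, we obtain
\[
\liminf\cD^\eps(t)\ge\|f_0-\langle f_0\rangle\|^2+\cD(t).
\]
Also $\liminf\|\langle f^\eps(t)\rangle\|\ge\|F(t)\|$. On the other hand, \eqref{eq:ineq} and Proposition~\ref{prop:balance}(i) give
\[
\|\langle f^\eps(t)\rangle\|^2+\|f^\eps(t)-\langle f^\eps(t)\rangle\|^2+\cD^\eps(t)\le\|f_0\|^2=\|F(t)\|^2+\|f_0-\langle f_0\rangle\|^2+\cD(t).
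\]
Both lower bounds must therefore be limits, and the middle term on the left tends to zero. This proves the formula for $\lim\cD^\eps(t)$, and shows that $f^\eps(t)\to F(t)$ in $L^2$.

Finally, $\cE[f^\eps(t)]\le\cE[f_0]=\cE[F(t)]$ by Proposition~\ref{prop:balance}(iii), and $E^\eps(t)\to E(t)$ in $L^2$. With Fatou's lemma, this shows that the kinetic energies converge. The masses converge too, so Scheff\'e's lemma gives convergence in $L^1$ with weight $1+|v|^2$.\qed

\section{Consequences for confinement}\label{sec:confinement}

\subsection{A step is a barrier for energetic particles}

The first inequality in \eqref{eq:threshold} is the exact threshold for crossing. If it holds strictly, both levels $c-|b_\pm|\mu$ lie in the range of $\varphi$ for an interval of values of $c$, and then some arc joins the two sides. Above the threshold the step is impermeable, whatever instabilities develop in the plasma.

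\begin{proposition}\label{prop:barrier}
Let $F$ solve the limit system, and suppose that $b_{k\pm1}/b_k\ge\Lambda>1$. For every $t\le T$ and almost every $e>V/(\Lambda-1)$,
\[
\int_{C_k}F(t,\xx,e)\,d\xx=\int_{C_k}F(0,\xx,e)\,d\xx .
\]
Consequently, with a constant depending only on $\Omega$,
\[
\int_{C_k}\rho(t)\,d\xx\ge\int_{C_k}\rho(0)\,d\xx-\frac{C_\Omega K^2}{\Lambda-1}.
\]
\end{proposition}

\begin{proof}
For such $e$, the moment $\mu=e/|b_k|$ violates \eqref{eq:threshold} on both lines bounding $C_k$. Every arc with one end on the side of $C_k$ therefore has its other end on that side. By \eqref{eq:S} and Lemma~\ref{lem:arcs}(i), both boundary fluxes in \eqref{eq:green} vanish for $\chi=\chi(e)$. The remaining energies initially carry a mass of at most $2\pi K|C_k|V/(\Lambda-1)$, and \eqref{eq:V} concludes the proof.
\end{proof}

For limits of the solutions in Appendix~\ref{app:existence}, $K$ depends only on $f_0$ and $\Omega$. The bound is then uniform in the horizon $T$.

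\subsection{A reversal mixes neighbouring cells}

Suppose now that the signs of the $b_k$ alternate. This is the case for saturated controls $b_k=\pm1$, once equal neighbours are merged.

\begin{proposition}\label{prop:mixing}
Let every line be a reversal, and let $F$ solve the limit system. Suppose that $F(0)\ge m_1$ on $C_k\times I$ and $F(0)\le m_2<m_1$ on $C_{k+1}\times I$, for some open interval $I$ of energies. If $\phi(0)$ is not constant on $\Gamma_k$, then $\cD(t)>0$ for every $t>0$.
\end{proposition}

\begin{proof}
Suppose that $\cD(t)=0$. Together with \eqref{eq:R2}, this gives $F_+=F_-=\bar F$ on every line up to time $t$, wherever $\varphi'\ne0$. By \eqref{eq:R1} and Lemma~\ref{lem:arcs}(i), each cell then conserves $\int\Theta(F)\,d\xx$ separately, at almost every energy. The two initial bounds therefore persist, and the traces inherit them. On $\Gamma_k$ we get $F_-\ge m_1>m_2\ge F_+$ for $e\in I$, wherever $\varphi'\neq0$. Hence $\varphi'=0$ almost everywhere in $(0,t)\times\Gamma_k$. Since $\phi\in C([0,T];H^1)$, this contradicts the assumption on $\phi(0)$.
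\end{proof}

For example, take $\TT_x=\RR/2\pi\mathbb Z$, two cells with fields of opposite sign, and
\begin{equation}\label{eq:example}
f_0=(2+\cos x)\,\mathbf 1_{C_1}\exp(-|v|^2/2).
\end{equation}
The Green function of $1-\partial_y^2$ on $\TT_y$ is positive. So the coefficient of $\cos x$ in $\phi(0)$ is positive on both lines, and Proposition~\ref{prop:mixing} applies. By Theorem~\ref{thm:strong}, the dissipation $\cD^\eps(t)$ then has a positive limit along the subsequence, although $f_0$ is isotropic and $\lambda\to0$.

\subsection{The role of scattering}

\begin{proposition}\label{prop:false}
The conclusion of Theorem~\ref{thm:limit} fails for some family of weak solutions with $\lambda=0$ that satisfies \eqref{eq:bounds}.
\end{proposition}

\begin{proof}
Let $f^\eps$ be collisionless solutions with datum \eqref{eq:example}. The functions $f^\eps(T-t,-x,y,v_x,-v_y)$ are collisionless solutions for the same $b$, and they also satisfy \eqref{eq:bounds}. Suppose the conclusion held for both families. After two successive extractions, both $F$ and $F(T-t,-x,y,e)$ would solve the limit system. Proposition~\ref{prop:balance}(i), applied to each, would give $\|F(T)\|=\|F(0)\|$ and so $\cD(T)=0$. This contradicts Proposition~\ref{prop:mixing}.
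\end{proof}

\section{Conclusions}\label{sec:conclusions}

In the weakly collisional regime \eqref{eq:regime}, a strong control that is constant on strips reduces the Vlasov--Poisson system to drift equations coupled by nonlocal interface laws. The signs of the coefficients determine the nature of the coupling. A step dissipates nothing and stops all particles above an energy threshold. A reversal lets particles of all energies through and dissipates the amount \eqref{eq:D}.

Several questions remain open. We have proved uniqueness for the limit system only for a given potential, which is why convergence is stated along subsequences. Proposition~\ref{prop:false} allows initial data that depend on $\eps$, so it does not decide the collisionless limit for one fixed isotropic datum. Cells with zero field, and rectangular partitions in which several interfaces meet at a corner, would need a different analysis.

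\appendix

\section{Transport along the arcs of an interface}\label{app:arcs}

Let $\varphi\in W^{1,1}(\TT_x)$, $e_0<e_1\le\infty$ and $O_c=\{x:\ e_0<c-\varphi(x)<e_1\}$. Let $g_0,g_1$ be bounded Borel functions, with $g_1=0$ if $e_1=\infty$. At an end $x$ of an arc of $O_c$, put $g(x)=g_i(x)$ if $c-\varphi(x)=e_i$.

\begin{lemma}\label{lem:arcs}
(i) Summing over the arcs $(x_1,x_2)$ of $O_c$, we have
\[
\int_{\TT_x}\varphi'(g_0-g_1)\,dx=\int_\RR\sum_{\rm arcs}\big(g(x_2)-g(x_1)\big)\,dc .
\]
(ii) If a bounded function $G(x,e)$ satisfies \eqref{eq:band} for all $Z\in C^1_c(\TT_x\times\RR)$, then for almost every $c$ we have $g(x_1)=g(x_2)$ on every arc.
\end{lemma}

\begin{proof}
The area formula for absolutely continuous functions states that
\[
\int u\,|\varphi'|\,dx=\int_\RR\sum_{\varphi(x)=c}u(x)\,dc
\]
for bounded Borel $u$. It implies that almost every level set of $\varphi$ is finite, avoids any prescribed null set, and consists of points where $\varphi$ has a nonzero derivative. For almost every $c$, each solution of $c-\varphi(x)=e_i$ is therefore an end of exactly one arc. It is a right end if $(-1)^i\varphi'(x)>0$, and a left end otherwise. Applying the formula to $u=(-1)^ig_i\sgn\varphi'$ and adding the results proves (i).

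For (ii), take $Z=\alpha(x)\sigma(e+\varphi(x))$ with $\alpha\in C^1(\TT_x)$ and $\sigma\in C_c^1(\RR)$. This choice is justified by approximating $\varphi$ in $W^{1,1}$ inside $Z$. It gives $Z_x-\varphi'Z_e=\alpha'\sigma$. Put $n_c(x)=G(x,c-\varphi(x))\mathbf 1_{O_c}(x)$. By \eqref{eq:band} and (i),
\[
\int\sigma(c)\int_{\TT_x}\alpha'n_c\,dx\,dc=\int\sigma(c)\sum_{\rm arcs}\big(g(x_2)\alpha(x_2)-g(x_1)\alpha(x_1)\big)\,dc .
\]
Letting $\alpha$ run through a countable dense set, we obtain for almost every $c$
\[
n_c'=\sum_{\rm arcs}\big(g(x_1)\delta_{x_1}-g(x_2)\delta_{x_2}\big).
\]
Since $n_c$ vanishes between the arcs, it is constant on each arc and equal there to both $g(x_1)$ and $g(x_2)$.
\end{proof}

\section{Construction of weak solutions}\label{app:existence}

The construction is the usual one. Fix $\eps>0$ and $\lambda\ge0$. Mollify $b$, and approximate $f_0$ in $L^1((1+|v|^2)\,d\xx\,dv)$ by smooth compactly supported functions with values in $[0,\|f_0\|_\infty]$. Replace $E$ in the force by $E*\eta_\delta*\eta_\delta$, where $\eta_\delta$ is a radial mollifier.

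The result is a McKean--Vlasov equation with a smooth interaction kernel, whose noise is a Brownian rotation of $v$. Speeds change only through the bounded electric force, so they stay bounded on $[0,T]$. The standard fixed-point argument \cite{Sznitman} gives a unique solution. It is the average of the datum transported by a smooth volume-preserving stochastic flow, so it is smooth and takes values in $[0,\|f_0\|_\infty]$.

Integration by parts shows that this solution conserves the mass, the quantity $\|f(t)\|^2+\cD^\eps(t)$, and the energy $\int ef+\frac12\int|E*\eta_\delta|^2$. Thus \eqref{eq:bounds} holds with $K$ depending only on $f_0$ and $\Omega$, and \eqref{eq:Ebounds} holds uniformly in $\delta$.

As $\delta\to0$, the fields are therefore relatively compact in $C([0,T];L^2)$. By the equation, the solutions are relatively compact in $C([0,T];L^\infty\text{-weak-}*)$. Any limit satisfies \eqref{eq:weak}, and lower semicontinuity gives \eqref{eq:bounds} and \eqref{eq:ineq}. If the data have the symmetry \eqref{eq:mirror}, the approximations can be chosen to share it, and so does the limit.

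\end{document}
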